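\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\B{\mathbf{B}}
\def\G{\mathbf{G}}
\def\I{\mathbf{I}}
\def\K{\mathcal{K}_{n,d}}
\def\SL{\mathrm{SL}_n}
\def\op{\mathrm{op}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{Convex unit balls of constant volume: how bad can the best representation be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $g$ be a convex form of even degree $d\geq4$ in $n$ variables whose unit ball $\{\x:g(\x)\leq1\}$ has the volume of the $L_d$-unit ball. We ask how large the coefficients of $g$ can remain after the best volume-preserving linear change of variables. We answer this for every $\ell_p$-norm, up to factors that depend only on $d$. For the $\ell_1$-norm the worst case has order $n^{(d+1)/2}$. For the $\ell_2$-norm it has order $\sqrt n$, which is attained by $\sum_ix_i^d$, the form that Lasserre showed to be the best one for the $\ell_1$-norm. In general, the ratio of the worst case to the best is bounded independently of $n$ if and only if $p\geq d$. The upper bounds rest on a Grothendieck-type inequality for multilinear forms on an arbitrary normed space. This inequality also extends the Gaussian concentration theorem of Paouris and Valettas from subspaces of $L_d$ to all polynomial norms of degree $d$.
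\end{abstract}

\maketitle

\section{Introduction}

The isoperimetric inequality cannot be reversed as it stands, since a convex body of volume one may be very flat. It can be reversed once each body is replaced by its best affine image, and Ball \cite{ball} proved that the worst symmetric body is then the cube.

Lasserre \cite{lasserre} introduced an algebraic counterpart of the isoperimetric problem. Let $g=\sum_\alpha g_\alpha\x^\alpha$ be a form (a homogeneous polynomial) of even degree $d$ on $\R^n$, with unit ball $\G=\{\x:g(\x)\leq1\}$. One fixes the volume of $\G$ and minimizes a norm of the coefficients of $g$. He showed that for the $\ell_1$-norm the minimizer is the $L_d$-unit ball $\B_d=\{\x:\sum_ix_i^d\leq1\}$. For the weighted $\ell_2$-norm, or Bombieri norm,
\[\Vert g\Vert_B^2\,=\,\sum_{\alpha}\frac{\alpha_1!\cdots\alpha_n!}{d!}\,g_\alpha^2,\]
the minimizer is a Euclidean ball. This was found in \cite{lasserre} for $d=4$, and by Kozhasov and Lasserre \cite{kl} for all even $d$ and all orthogonally invariant norms. L\^e and Nguyen-Dang \cite{le} have since treated intrinsic and dual volumes.

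Like surface area, the size of the coefficients can be inflated by a poor choice of coordinates. This suggests the reverse question.

\smallskip
{\it If each convex unit ball of a given volume is written in its own best coordinates, how large can its coefficients still be?}
\smallskip

To make this precise, let $\rho_d=\vol(\B_d)$ and let $\K$ be the set of convex forms of degree $d$ on $\R^n$ with $\vol(\G)=\rho_d$. For such a form $g^{1/d}$ is a norm, called a polynomial norm. Write $\Vert g\Vert_p$ for the $\ell_p$-norm of $(g_\alpha)$, and put
\begin{equation}\label{problem}
c_p(g)=\inf_{A\in\SL}\Vert g\circ A\Vert_p,\qquad
\beta_p=\inf_{g\in\K}c_p(g),\qquad
\omega_p=\sup_{g\in\K}c_p(g).
\end{equation}
Define $c_B$ and $\omega_B$ in the same way. Thus $\beta_p$ is the best case and $\omega_p$ is the worst case, and Lasserre's theorem gives $\beta_1=n$. Without convexity the supremum would be infinite for $n\geq3$ (Example \ref{nonconvex}).

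Throughout, $d\geq4$ is even. We write $a\lesssim b$ if $a\leq Cb$ with $C$ depending only on $d$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\subsection*{Contribution}

(a) For the $\ell_1$-norm we prove that $\omega_1\asymp n^{(d+1)/2}$ (Theorem \ref{th-l1}). This order is reached by a random perturbation of the Euclidean ball.

(b) For the $\ell_2$-norm we prove that every $g\in\K$ satisfies
\[c_B(g)\,\lesssim\,\sqrt n\,=\,c_B\Big(\sum_ix_i^d\Big)\]
(Theorem \ref{th-l2}). So the ball with the best $\ell_1$-representation has, up to a factor independent of $n$, the worst $\ell_2$-representation. That factor cannot be $1$ when $d\geq8$.

(c) For all $1\leq p\leq\infty$ we prove (Theorem \ref{th-lp}) that
\[\beta_p\,\asymp\,n^{1-\frac d2+\frac d{2p}},\qquad
\frac{\omega_p}{\beta_p}\,\asymp\,\begin{cases}n^{\frac{d-p}{2p}}&\text{if }p\leq d,\\ 1&\text{if }p\geq d.\end{cases}\]
Hence the volume of a convex unit ball determines the $\ell_p$-norm of its best representation, up to factors independent of $n$, exactly when $p\geq d$.

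(d) The upper bounds come from one structural result (Theorem \ref{th-position}). In suitable coordinates, every flattening of every $g\in\K$ has operator norm $\lesssim1$, and so do the flattenings of the Gaussian means of its derivatives. It follows that every polynomial norm has a position in which it concentrates as well as the $L_d$-norm (Corollary \ref{cor-conc}).

\smallskip
The closest earlier results concern sums of $d$-th powers of linear forms, that is, subspaces of $L_d$. For this class, (b) with factor $1$ follows at once from theorems of Lewis \cite{lewis} and Ball \cite{ball}, as we recall in \S\ref{sec-l2}. The concentration estimate in (d) is due, for this class, to Paouris and Valettas \cite{pv}, who treat all real exponents greater than $2$. Both arguments represent $g$ by an isotropic measure on the sphere. A general convex form has no such representation, and need not even be a sum of squares \cite{blekherman}. Our results apply to all convex forms, for instance to the restriction of $X\mapsto\tr(X^TX)^{d/2}$ to any space of matrices.

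Two other lines of work are related. Inequalities of Hardy--Littlewood type bound the coefficients of a form by its supremum on an $\ell_r$-ball; see \cite{gmm,nprt}. There the ball and the basis are fixed, whereas here the ball varies and the basis has to be found. Also, Thunder \cite{thunder} compares the volume with the least height in an $\SL$-orbit when the form is a product of linear forms.

Our estimates are sharp in $n$. We do not determine the best constants or the exact maximizers in (\ref{problem}).

\section{Notation, definitions and preliminary results}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product of vectors, matrices and tensors, and $\Vert\cdot\Vert_\op$ for the operator norm. The letter $Z$ denotes a standard Gaussian vector in $\R^n$. The Euclidean unit ball is $\B_2$. Since $\rho_d=(2\Gamma(1+1/d))^n/\Gamma(1+n/d)$, Stirling's formula gives
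\begin{equation}\label{volumes}
\rho_d^{\,d/n}\asymp n^{-1},\qquad\vol(\B_2)^{d/n}\asymp n^{-d/2}.
\end{equation}
If $g$ is any positive definite convex form, then $\lambda g\in\K$ for $\lambda=(\vol(\G)/\rho_d)^{d/n}$.

We identify a tensor $S$ of order $m$ with an $m$-linear form, and call its arguments {\it slots}. Let $J$ be a nonempty proper subset of the slots. The {\it flattening} of $S$ along $J$ is the matrix whose rows are indexed by the slots in $J$ and whose columns are indexed by the others. Its operator norm is denoted $\Vert S\Vert_{(J)}$. Let $S[v]_i$ be the tensor obtained by inserting the vector $v$ in slot $i$. Then $\Vert S\Vert_{(i)}=\max_{|v|=1}|S[v]_i|$. For a random tensor $U$ with finite second moments, define the norm
\[\sigma(U)\,=\,\max_i\,\max_{|v|=1}\,\big(\E\,|U[v]_i|^2\big)^{1/2}.\]

The symmetric tensor $T_g$ of a form $g$ is given by polarization:
\begin{equation}\label{polar}
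T_g(\y_1,\dots,\y_d)=\frac1{2^d\,d!}\sum_{\varepsilon\in\{\pm1\}^d}\varepsilon_1\cdots\varepsilon_d\;g\Big(\sum_l\varepsilon_l\y_l\Big).
\end{equation}
We have $\nabla^dg=d!\,T_g$ and $|T_g|=\Vert g\Vert_B\asymp\Vert g\Vert_2$. Moreover $\Vert g\Vert_1$ is the sum of the absolute values of the entries of $T_g$. By (\ref{polar}), for any norm $\Vert\cdot\Vert_X$ on $\R^n$,
\begin{equation}\label{polar2}
|g|\leq\Vert\cdot\Vert_X^d\quad\Longrightarrow\quad|T_g(\y_1,\dots,\y_d)|\lesssim\Vert\y_1\Vert_X\cdots\Vert\y_d\Vert_X.
\end{equation}
Finally, let $Y$ be a centered Gaussian vector with covariance $\preceq\I$. Adding an independent Gaussian vector to $Y$ and using Jensen's inequality, we get
\begin{equation}\label{compare}
\E\,\varphi(Y)\leq\E\,\varphi(Z)\qquad\text{for every convex }\varphi:\R^n\to\R.
\end{equation}

\subsection*{Two preliminary results}

The first result relates the volume to the Gaussian mean. Part (b) is the classical $\ell$-position argument of Lewis, Figiel--Tomczak-Jaegermann and Pisier; see \cite{pisier-book}. No logarithm is lost here because $\nabla g$ has bounded degree.

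\begin{lem}\label{lem-mean}
Let $g\in\K$. Then:

{\rm (a)} $\E\,g(Z)\gtrsim n$.

{\rm (b)} $\E\,g(AZ)\lesssim n$ for some $A\in\SL$.
\end{lem}

\begin{proof}
(a) Let $\theta$ be uniform on the unit sphere. Polar coordinates and Jensen's inequality give
\[\rho_d=\vol(\B_2)\,\E\,[g(\theta)^{-n/d}]\geq\vol(\B_2)\,(\E\,g(\theta))^{-n/d}.\]
So $\E\,g(\theta)\gtrsim n^{1-d/2}$ by (\ref{volumes}). Now use $\E\,g(Z)=\E|Z|^d\;\E\,g(\theta)\geq n^{d/2}\,\E\,g(\theta)$.

(b) Since $g$ is positive definite, $\E\,g(AZ)$ attains a minimum $\mu$ on $\SL$. We may assume that it does so at $A=\I$. The first-order condition is $\E\,\nabla g(Z)Z^T=a\I$, and Euler's identity gives $a=d\mu/n$. By Gaussian integration by parts, $\E\,\nabla^2g(Z)=a\I$.

Let $\Vert\cdot\Vert_*$ be the dual of the norm $g^{1/d}$, so that $\Vert\nabla g\Vert_*=d\,g^{1-1/d}$. For $|t|\leq1$ and an independent copy $Z'$ of $Z$, put
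\[F_t(\x)=\E\,\nabla g\big(t\x+\sqrt{1-t^2}\,Z'\big).\]
Odd moments of $Z'$ vanish, so $F_t(\x)$ is a polynomial in $t$ of degree at most $d-1$. Its derivative at $t=0$ is $a\x$. By Jensen's inequality, $\E\Vert F_t(Z)\Vert_*\leq d\mu^{1-1/d}$.

Bernstein's inequality $|f'(0)|\leq(\deg f)\max_{[-1,1]}|f|$ extends by duality to polynomials with values in a normed space. Hence $a\,\E\Vert Z\Vert_*\leq d(d-1)\mu^{1-1/d}$, that is, $\E\Vert Z\Vert_*\leq(d-1)\,n\mu^{-1/d}$. Urysohn's inequality now gives
\[\rho_d^{1/n}\,\leq\,\vol(\B_2)^{1/n}\,\frac{\E\Vert Z\Vert_*}{\E|Z|}\,\lesssim\,\mu^{-1/d}.\]
Therefore $\mu\lesssim n$ by (\ref{volumes}).
\end{proof}

The second result is our main tool. It is proved in the Appendix.

\begin{theorem}\label{th-tensor}
For all $k,l\geq1$ there is a constant $C_{k,l}$ with the following property. Let $\Vert\cdot\Vert_X$ be a norm on $\R^n$ with $\E\Vert Z\Vert_X^2\leq1$. Let $T$ be a tensor of order $k+l$ such that $|T(\y_1,\dots,\y_{k+l})|\leq\prod_i\Vert\y_i\Vert_X$ for all $\y_i\in\R^n$. Then
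\[\E\,\langle T,U\otimes V\rangle\,\leq\,C_{k,l}\;\sigma(U)\,\sigma(V)\]
for all square-integrable random tensors $U,V$ of orders $k,l$, with any joint distribution.
\end{theorem}

Note that the constant depends neither on $n$ nor on the norm, and that $\sigma$ tests only one slot at a time.

\section{The choice of coordinates}

We first treat an arbitrary form on an arbitrary normed space. The proof combines a separation argument of Pietsch type with a fixed point theorem. Fixed points have been used before to find positions of convex bodies; see e.g. \cite{km}.

\begin{theorem}\label{th-contraction}
Let $\Vert\cdot\Vert_X$ be a norm on $\R^n$ with $\E\Vert Z\Vert_X^d\leq1$, and let $q$ be a form of degree $d$ with $|q|\leq\Vert\cdot\Vert_X^d$. There is a matrix $0\prec D\preceq\I$ with $\det D\geq2^{-n/2}$ such that
\[\big\Vert\,\E\,\nabla^m(q\circ D)(Z)\,\big\Vert_{(J)}\,\lesssim\,\frac1n\]
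for all $2\leq m\leq d$ and all nonempty proper subsets $J\subset\{1,\dots,m\}$.
\end{theorem}

\begin{proof}
Let $\mathcal F$ be the compact convex set of $n\times n$ matrices $F\succeq0$ with $\tr F=1$. For $F\in\mathcal F$ put
\[D_F=(\I+nF)^{-1/2},\qquad T_m(F)=\E\,(\nabla^mq)(D_FZ).\]
The arithmetic-geometric mean inequality gives $\det D_F\geq2^{-n/2}$. By (\ref{polar2}) and (\ref{compare}),
\[|T_m(F)(\y_1,\dots,\y_m)|\,\lesssim\,\E\Vert D_FZ\Vert_X^{d-m}\prod_i\Vert\y_i\Vert_X\,\leq\,\prod_i\Vert\y_i\Vert_X.\]
So Theorem \ref{th-tensor} applies to $T_m(F)$, up to a factor depending only on $d$.

For a symmetric tensor $U$, define the matrix $P(U)\succeq0$ by $v^TP(U)v=|U[v]_1|^2$. Its trace is $|U|^2$. Call $(U,V)$ {\it admissible} if $U$ and $V$ are symmetric tensors of orders $k,l\geq1$ with $k+l\leq d$. We claim that there is $M$, depending only on $d$, such that for each $F\in\mathcal F$ some $F'\in\mathcal F$ satisfies
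\begin{equation}\label{pietsch}
\langle T_{k+l}(F),U\otimes V\rangle\,\leq\,M\tr\big(F'(P(U)+P(V))\big)\quad\text{for all admissible }(U,V).
\end{equation}

Consider a random admissible pair taking finitely many values, and let $\Lambda$ be the largest eigenvalue of $\E(P(U)+P(V))$. For each $(k,l)$, replace $U$ and $V$ by $0$ outside the event that their orders are $(k,l)$. The two resulting random tensors have $\sigma^2\leq\Lambda$. Applying Theorem \ref{th-tensor} and summing over $(k,l)$ gives
\[\E\langle T_{k+l}(F),U\otimes V\rangle\,\leq\,M\Lambda\,=\,M\max_{F'\in\mathcal F}\E\tr\big(F'(P(U)+P(V))\big).\]
Thus every finite convex combination of the inequalities (\ref{pietsch}) has a solution $F'\in\mathcal F$. These inequalities are affine in $F'$. By the minimax theorem, any finitely many of them have a common solution. By compactness all of them do, which proves the claim.

The set of solutions $F'$ is nonempty, compact and convex, and as a function of $F$ it has a closed graph. By Kakutani's theorem, (\ref{pietsch}) holds for some $F$ with $F'=F$. Fix this $F$ and let $D=D_F$.

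Since $D\preceq\I$, we have $P(D^{\otimes k}U)\preceq DP(U)D$. Also $DFD\preceq\I/n$. Hence, for admissible $(U,V)$,
\begin{align*}
\langle\E\,\nabla^{k+l}(q\circ D)(Z),\,U\otimes V\rangle
&=\langle T_{k+l}(F),\,D^{\otimes k}U\otimes D^{\otimes l}V\rangle\\
&\leq M\tr\big(DFD\,(P(U)+P(V))\big)\leq\frac Mn\big(|U|^2+|V|^2\big).
\end{align*}
The resulting bound also holds for nonsymmetric $U,V$, because symmetrizing them preserves the left-hand side and does not increase their norms. Taking $|U|=|V|=1$ shows that every flattening has norm at most $2M/n$.
\end{proof}

\begin{theorem}\label{th-position}
For every $g\in\K$ there is $A\in\SL$ such that $h=g\circ A$ satisfies $\E\,h(Z)\asymp n$ and
\begin{equation}\label{position}
\Vert\E\,\nabla^mh(Z)\Vert_{(J)}\lesssim1,\qquad|\E\,\nabla^mh(Z)|\lesssim\sqrt n,
\end{equation}
for all $2\leq m\leq d$ and all nonempty proper subsets $J\subset\{1,\dots,m\}$. In particular, $\Vert h\Vert_B\lesssim\sqrt n$.
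\end{theorem}

\begin{proof}
By Lemma \ref{lem-mean}(b) we may assume that $\mu=\E\,g(Z)\lesssim n$. Apply Theorem \ref{th-contraction} with $q=g/\mu$ and $\Vert\cdot\Vert_X=q^{1/d}$, and let $A=(\det D)^{-1/n}D$. Then
\[h=\kappa\mu\;q\circ D,\qquad\text{where }\kappa=(\det D)^{-d/n}\leq2^{d/2}.\]
This gives the first bound in (\ref{position}). The second follows because $|S|\leq\sqrt n\,\Vert S\Vert_{(1)}$, and its case $m=d$ bounds $\Vert h\Vert_B$. Finally, $\E\,h(Z)\leq\kappa\mu$ by (\ref{compare}), and $\E\,h(Z)\gtrsim n$ by Lemma \ref{lem-mean}(a).
\end{proof}

\begin{cor}\label{cor-conc}
The form $h$ of Theorem \ref{th-position} satisfies
\begin{equation}\label{moments}
\big(\E\,|h(Z)-\E\,h(Z)|^r\big)^{1/r}\,\lesssim\,\sqrt{rn}+r^{d/2},\qquad r\geq2.
\end{equation}
Consequently there are $c,C>0$, depending only on $d$, such that for all $\varepsilon>0$,
\[\mathbb P\big(|h(Z)-\E\,h(Z)|\geq\varepsilon\,\E\,h(Z)\big)\,\leq\,C\exp\big(-c\min\{\varepsilon^2n,(\varepsilon n)^{2/d}\}\big).\]
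\end{cor}

\begin{proof}
Let $\mathcal J$ be a partition of the slots of a tensor $S$. Write $\Vert S\Vert_{\mathcal J}$ for the maximum of $\langle S,\bigotimes_{J\in\mathcal J}U_J\rangle$, where each $U_J$ is a tensor on the slots in $J$ with $|U_J|=1$. Adamczak and Wolff \cite[Theorem 1.3]{aw}, building on work of Lata{\l}a, proved that for every polynomial $h$ of degree $d$ the left-hand side of (\ref{moments}) is
\[\asymp\ \sum_{m=1}^d\ \sum_{\mathcal J}r^{\#\mathcal J/2}\,\Vert\E\,\nabla^mh(Z)\Vert_{\mathcal J}.\]
The term $m=1$ vanishes since $h$ is even. A partition with one block gives the Euclidean norm, which is $\lesssim\sqrt n$ by (\ref{position}). For any other partition the norm is at most that of the flattening along one of its blocks, so it is $\lesssim1$. This proves (\ref{moments}).

For the tail bound, apply Markov's inequality with $r=c\min\{\varepsilon^2n,(\varepsilon n)^{2/d}\}$ and $c$ small. If this $r$ is less than $2$, the bound holds trivially with $C=e^2$.
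\end{proof}

\section{The $\ell_1$-norm formulation}

The lower bound below uses random forms of Kahane--Salem--Zygmund type. It also uses the fact, exploited by Blekherman \cite{blekherman}, that forms close to $|\x|^d$ on the sphere are convex. What has to be shown is that no change of variables makes such a form simpler.

\begin{theorem}\label{th-l1}
We have $\omega_1\asymp n^{(d+1)/2}$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{th-position}, since $\Vert h\Vert_1\leq n^{d/2}\Vert h\Vert_B$. For the lower bound we may assume that $n$ is large in terms of $d$, because $\Vert g\Vert_1\gtrsim\E\,g(Z)\gtrsim n$ on $\K$.

Let $s=\binom{n+d-1}{d}$ be the number of monomials of degree $d$, so that $n^d/d!\leq s\leq n^d$. Let $q=\sum_\alpha\xi_\alpha\x^\alpha$, with the $\xi_\alpha$ independent and uniform on $[-1,1]$. For $|\x|=1$ we have $\sum_\alpha\x^{2\alpha}\leq1$, and so Hoeffding's inequality gives $\mathbb P(|q(\x)|>u)\leq2e^{-u^2/2}$.

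By (\ref{polar2}), the Lipschitz constant of a form on $\B_2$ is $\lesssim$ its maximum modulus on the sphere. Hence there is a net of the sphere, with $e^{O_d(n)}$ points, on which every form of degree $d$ reaches half of its maximum modulus. A union bound shows that $\max_{|\x|=1}|q(\x)|\lesssim\sqrt n$ on an event $\mathcal E$ of probability at least $1/2$.

Put $g=|\x|^d+\delta n^{-1/2}q$. The Hessian of $|\x|^d$ is $\succeq d\,|\x|^{d-2}\I$. By (\ref{polar2}) we can therefore fix $\delta\in(0,1)$, depending only on $d$, such that on $\mathcal E$ the form $g$ is convex and
\begin{equation}\label{sandwich}
\tfrac12|\x|^d\leq g(\x)\leq2|\x|^d.
\end{equation}

Let $t=\delta s/(4e\sqrt n)$, and fix $A\in\SL$. The linear map $f\mapsto f\circ A$ on forms has determinant $1$, because $\SL$ equals its commutator subgroup. So the coefficient vector of $g\circ A$ is uniformly distributed on a set of volume $(2\delta/\sqrt n)^s$. The $\ell_1$-ball of radius $2t$ in $\R^s$ has volume $(4t)^s/s!\leq(\delta/\sqrt n)^s$. Therefore
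\begin{equation}\label{one-A}
\mathbb P\big(\Vert g\circ A\Vert_1\leq2t\big)\leq2^{-s}.
\end{equation}

The set $\{A\in\SL:\Vert A\Vert_\op\leq n\}$ contains an $n^{-2d}$-net $\mathcal N$, for the operator norm, with at most $(3n^{2d+1})^{n^2}$ elements. Since $d\geq4$, we have $2^{-s}\,\#\mathcal N<1/2$ for large $n$. By (\ref{one-A}) we can fix an outcome in $\mathcal E$ such that $\Vert g\circ A'\Vert_1>2t$ for all $A'\in\mathcal N$.

Suppose that $\Vert g\circ A\Vert_1\leq t$ for some $A\in\SL$. For $|\x|=1$, (\ref{sandwich}) gives $|A\x|^d\leq2g(A\x)\leq2t\leq n^d$. So $\Vert A\Vert_\op\leq n$, and some $A'\in\mathcal N$ lies within $n^{-2d}$ of $A$. By (\ref{polar2}) and (\ref{sandwich}), each of the $n^d$ entries of $T_{g\circ A}-T_{g\circ A'}$ has modulus $\lesssim n^{d-1}n^{-2d}$. Thus $\Vert g\circ A-g\circ A'\Vert_1\lesssim1/n$. For large $n$ this gives $\Vert g\circ A'\Vert_1\leq2t$, a contradiction. Hence $c_1(g)\geq t\asymp n^{d-1/2}$.

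Finally, by (\ref{sandwich}) and (\ref{volumes}), $\lambda g\in\K$ for some $\lambda\asymp n^{1-d/2}$. Then $c_1(\lambda g)\gtrsim n^{(d+1)/2}$.
\end{proof}

\section{The $\ell_2$-norm formulation}\label{sec-l2}

\begin{theorem}\label{th-l2}
Let $g^*=\sum_ix_i^d$. Then $\sqrt n=c_B(g^*)\leq\omega_B\lesssim\sqrt n$.
\end{theorem}

\begin{proof}
The upper bound is part of Theorem \ref{th-position}. Since $\Vert g^*\Vert_B=\sqrt n$, it remains to check the following case of the Kempf--Ness criterion:
\begin{equation}\label{kn}
c_B(g)=\Vert g\Vert_B\quad\text{if $g$ is invariant under signed permutations of the variables.}
\end{equation}
For such $g$, the matrix $P(T_g)$ from the proof of Theorem \ref{th-contraction} is a multiple of $\I$. By polar decomposition and the orthogonal invariance of $\Vert\cdot\Vert_B$, it suffices to consider $A=e^H$ with $H$ symmetric and $\tr H=0$. Write $T=T_g$ in an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_i$. Using $e^u\geq1+u$, we get
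\[\Vert g\circ A\Vert_B^2=\sum_{i_1,\dots,i_d}T_{i_1\dots i_d}^2\,e^{2(\lambda_{i_1}+\dots+\lambda_{i_d})}\geq|T|^2+2d\tr(HP(T))=\Vert g\Vert_B^2.\qedhere\]
\end{proof}

\subsection*{Is the $L_d$-unit ball exactly the worst?}

Among sums of $d$-th powers of linear forms it is, by known results. Let $g\in\K$ be such a sum. By Lewis \cite{lewis} there is an invertible $A$ such that
\[g(A\x)=\sum_ja_j\langle u_j,\x\rangle^d,\qquad|u_j|=1,\quad a_j>0,\quad\sum_ja_ju_ju_j^T=\I.\]
Ball \cite{ball} showed that the unit ball of such a form has volume at most $\rho_d$. Hence $|\det A|\geq1$, and
\[c_B(g)^2\leq\Vert g\circ A\Vert_B^2=\sum_{i,j}a_ia_j\langle u_i,u_j\rangle^d\leq\sum_{i,j}a_ia_j\langle u_i,u_j\rangle^2=n.\]
This exact inequality does not extend to all convex forms.

\begin{prop}
If $d\geq8$ and $n\geq2$, then $\omega_B>\sqrt n$.
\end{prop}

\begin{proof}
Let $q(x,y)=\eta\,(x^2y^{d-2}+x^{d-2}y^2)-(x^4y^{d-4}+x^{d-4}y^4)$. Fix $\eta>0$ so small that $\int_{\R^n}q(x_1,x_2)\,e^{-g^*(\x)}\,d\x<0$.

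The form $x^d+y^d+\varepsilon q$ is convex for small $\varepsilon>0$. Indeed, $q_{yy}(1,0)=2\eta$ because $d\geq8$. So on a fixed neighborhood of $(1,0)$ the Hessian has diagonal entries at least $1$ and $\varepsilon\eta$, and off-diagonal entries $O(\varepsilon)$. It is thus positive definite there for small $\varepsilon$, and by symmetry also near $(-1,0)$ and $(0,\pm1)$. On the rest of the unit circle, the Hessian of $x^d+y^d$ is uniformly positive definite.

It follows that $g_\varepsilon=g^*+\varepsilon\sum_{i<j}q(x_i,x_j)$ is a sum of convex binary forms for small $\varepsilon>0$. By (\ref{kn}), $c_B(g_\varepsilon)=\Vert g_\varepsilon\Vert_B\geq\sqrt n$. The volume of its unit ball is $\Gamma(1+n/d)^{-1}\int e^{-g_\varepsilon}\,d\x$; see \cite{lasserre}. By the choice of $\eta$, this volume has a positive derivative at $\varepsilon=0$. So $\lambda g_\varepsilon\in\K$ for some $\lambda>1$, and $c_B(\lambda g_\varepsilon)>\sqrt n$.
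\end{proof}

We do not know whether $\omega_B=\sqrt n$ when $d=4$ or $d=6$.

\section{Extension to all $\ell_p$-norms}

\begin{theorem}\label{th-lp}
Uniformly for $1\leq p\leq\infty$,
\[\beta_p\,\asymp\,n^{1-\frac d2+\frac d{2p}},\qquad\omega_p\,\asymp\,n^{1-\frac d2+\frac d{2p}}+n^{\frac12-\frac d2+\frac dp}.\]
In particular, $\omega_p/\beta_p$ is bounded independently of $n$ if and only if $p\geq d$.
\end{theorem}

\begin{proof}
Only monomials whose exponents are all even have a nonzero Gaussian mean, and there are at most $n^{d/2}$ of them. So for $g\in\K$, Lemma \ref{lem-mean}(a) and H\"older's inequality give
\[n\,\lesssim\,\E\,g(Z)\,\lesssim\,n^{\frac d2(1-\frac1p)}\,\Vert g\Vert_p.\]
Conversely, the form $|\x|^d$ has $\ell_p$-norm $\asymp n^{d/(2p)}$, and $\lambda|\x|^d\in\K$ for some $\lambda\asymp n^{1-d/2}$. This proves the estimate for $\beta_p$.

For the lower bound on $\omega_p$, the first term comes from $\omega_p\geq\beta_p$. The second comes from Theorem \ref{th-l1}, since $\Vert g\Vert_p\geq n^{d(1/p-1)}\Vert g\Vert_1$.

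For the upper bound, let $g\in\K$ and take $h$ from Theorem \ref{th-position}. Let $W$ be the matrix whose columns $Z_1,\dots,Z_n$ are independent copies of $Z$. The mean of the random form $h\circ W$ is $(\E\,h(Z))\,|\x|^d$, which has $\ell_p$-norm $\asymp n^{1+d/(2p)}$.

Each coefficient $\xi_\alpha$ of $h\circ W$ is a multinomial coefficient times some $T_h(Z_{i_1},\dots,Z_{i_d})$. Each vector $\sum_l\varepsilon_lZ_{i_l}$ is distributed as $aZ$ for some $0\leq a\leq d$. Hence (\ref{polar}) and (\ref{moments}) give
\[\big(\E|\xi_\alpha-\E\,\xi_\alpha|^{2d}\big)^{1/(2d)}\lesssim\sqrt n.\]
With $r=\min\{p,2d\}$, it follows that
\[\E\,\Vert h\circ W-\E(h\circ W)\Vert_p\leq\Big(\sum_\alpha\E|\xi_\alpha-\E\,\xi_\alpha|^r\Big)^{1/r}\lesssim n^{\frac12+\frac dr}.\]
When $p>2d$ the last expression equals $n$. So in all cases
\begin{equation}\label{random-basis}
\E\,\Vert h\circ W\Vert_p\,\lesssim\,n^{1+\frac d{2p}}+n^{\frac12+\frac dp}.
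\end{equation}

The variable $(\det W)^2$ is distributed as a product of independent chi-square variables $\chi_1^2,\dots,\chi_n^2$. By concavity of the logarithm, $\E\log\chi_k^2\geq\log k+\E\log\chi_1^2$. Therefore $\frac1n\E\log|\det W|\geq\frac12\log n-O(1)$. Together with Jensen's inequality, this gives
\[\E\log\big(|\det W|^{-d/n}\Vert h\circ W\Vert_p\big)\leq\log\big(n^{-d/2}\,\E\Vert h\circ W\Vert_p\big)+O(d).\]
Changing the sign of a column of $W$ does not affect $\Vert h\circ W\Vert_p$. So $c_p(g)\leq|\det W|^{-d/n}\Vert h\circ W\Vert_p$ for every invertible $W$. The upper bound now follows from (\ref{random-basis}).
\end{proof}

\begin{ex}\label{nonconvex}
Convexity cannot be dropped from (\ref{problem}). Let $n\geq3$, $k=2\lfloor d/4\rfloor$ and $Q=x_1^2-x_2^2-\dots-x_n^2$. For $\varepsilon>0$, consider the positive definite form
\[g_\varepsilon=Q^k\,|\x|^{d-2k}+\varepsilon|\x|^d\,\geq\,|Q|^{d/2}.\]
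For every $A\in\SL$, the quadratic form $Q\circ A$ has an eigenvalue of modulus at least $1$. Hence $c_1(g_\varepsilon)\geq1$. On the other hand $kn/d\geq1$, so $|Q|^{-kn/d}$ is not integrable on the sphere. The volume of $\{g_\varepsilon\leq1\}$ therefore tends to infinity as $\varepsilon\to0$. After rescaling to volume $\rho_d$, we obtain forms for which $c_1$, and hence every $c_p$, is arbitrarily large.
\end{ex}

\section{Appendix}

Here we prove Theorem \ref{th-tensor}. We truncate a random tensor so that the error is a small tensor of the same kind, and then absorb the error. For matrices, this scheme is used in Pisier's proof of the noncommutative Grothendieck theorem \cite{pisier-gt} and in Haagerup and Musat's proof of the noncommutative Khintchine inequality \cite{hm}.

For tensors, the truncation requires bounds on flattenings along two slots, which the hypothesis does not provide. The first lemma supplies enough of these bounds. The composition of two contractions in its proof is the device behind the operator form of weak monotonicity of entropy, due to Lin, Kim and Hsieh \cite{lkh}.

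In the first two lemmas, slots may range over any finite-dimensional Euclidean spaces. We use the following fact repeatedly: applying an operator of norm at most $1$ to a group of slots not containing $i$ does not increase $\Vert\cdot\Vert_{(i)}$. Let $[k]=\{1,\dots,k\}$.

\begin{lem}\label{lem-split}
Let $k\geq2$, and let $S$ be a tensor with slots $0,1,\dots,k$ such that $\Vert S\Vert_{(i)}\leq1$ for all $i\in[k]$. Then $S=S^1+\dots+S^k$, where for each $b\in[k]$,
\[\Vert S^b\Vert_{(i)}\leq1\quad(i\in[k]),\qquad\Vert S^b\Vert_{(0,j)}\leq k\quad(j\in[k],\ j\neq b).\]
\end{lem}

\begin{proof}
Let $R$ be any tensor satisfying the hypothesis, and let $b\in[k]$. Take a singular value decomposition $R=\sum_c\lambda_c\,u_c\otimes w_c$, with $u_c$ on the slots $0,b$ and $w_c$ on the other slots. Write $R=R'+R''$, where $R'$ consists of the terms with $\lambda_c>1$. Then $\Vert R''\Vert_{(0,b)}\leq1$.

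Each of $R'$ and $R''$ is obtained from $R$ by an orthogonal projection acting on the slots $0,b$. Each is also obtained by an orthogonal projection acting on the other slots. So both satisfy the hypothesis of the lemma.

We claim that $\Vert R'\Vert_{(0,j)}\leq1$ for all $j\in[k]\setminus\{b\}$. Introduce a new slot $*$ with orthonormal basis $(e_c)$, and put
\[U=\sum_{\lambda_c>1}u_c\otimes e_c,\qquad V=\sum_{\lambda_c>1}\lambda_c\,e_c\otimes w_c.\]
The tensor $U$ is obtained from $R$ by applying the contraction $\sum_{\lambda_c>1}\lambda_c^{-1}e_cw_c^T$ to the slots other than $0,b$. Hence $\Vert U\Vert_{(b)}\leq1$. The tensor $V$ is obtained by applying $\sum_{\lambda_c>1}e_cu_c^T$ to the slots $0,b$. Hence $\Vert V\Vert_{(j)}\leq1$.

Now view $R'$ as an operator from the slots $0,j$ to the remaining slots. It is a composition of two maps, each acting as the identity on the slots it does not involve. First $V$ maps slot $j$ to the slots $\{*\}\cup([k]\setminus\{b,j\})$. Then $U$ maps the slots $0,*$ to slot $b$. These maps have norms $\Vert V\Vert_{(j)}$ and $\Vert U\Vert_{(b)}$, which proves the claim.

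Set $R_0=S$. For $b=1,\dots,k-1$, split $R_{b-1}$ as above along the slots $0,b$, and let $S^b=R_{b-1}'$ and $R_b=R_{b-1}''$. Finally let $S^k=R_{k-1}$. The required bounds for $b<k$ have been proved, as have the bounds $\Vert S^k\Vert_{(i)}\leq1$. For $j<k$ we have $S^k=R_j-\sum_{j<b<k}S^b$, and each term on the right has $\Vert\cdot\Vert_{(0,j)}\leq1$. Hence $\Vert S^k\Vert_{(0,j)}\leq k$.
\end{proof}

\begin{lem}\label{lem-trunc}
Let $U$ be a centered Gaussian tensor of order $k\geq2$ with $\sigma(U)\leq1$. There are random tensors $R^1,\dots,R^k$, which are functions of $U$, such that
\[\Vert R^b\Vert_{(j)}\leq7k^3\quad(j\neq b),\qquad\sigma\Big(U-\sum_bR^b\Big)\leq\frac14.\]
\end{lem}

\begin{proof}
Write $U=S[\gamma]_0$, where $\gamma=(\gamma_a)$ is a standard Gaussian vector depending linearly on $U$, and $S$ is a fixed tensor with an extra slot $0$. Then $\Vert S\Vert_{(i)}\leq\sigma(U)\leq1$ for $i\in[k]$. Take $S^1,\dots,S^k$ from Lemma \ref{lem-split}. Fix $b$, and let $Y=S^b[\gamma]_0$, so that $\sigma(Y)\leq1$.

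For $j\in[k]\setminus\{b\}$, let $M_j=\sum_a\gamma_aM_{ja}$ be the flattening of $Y$ along slot $j$. Then
\begin{equation}\label{rowcol}
\Big\Vert\sum_aM_{ja}M_{ja}^T\Big\Vert_\op=\Vert S^b\Vert_{(j)}^2\leq1,\qquad
\Big\Vert\sum_aM_{ja}^TM_{ja}\Big\Vert_\op=\Vert S^b\Vert_{(0,j)}^2\leq k^2.
\end{equation}
Let $\tau=7k^3$, and let $Q_j$ be the spectral projection of $M_jM_j^T$ for the interval $(\tau^2,\infty)$, acting on slot $j$. Define
\[R^b=\Big(\prod_{j\neq b}(\I-Q_j)\Big)Y.\]
The factors act on different slots, so $\Vert R^b\Vert_{(j)}\leq\Vert(\I-Q_j)M_j\Vert_\op\leq\tau$ for $j\neq b$.

To estimate the error, fix a slot $i\in[k]$ and a unit vector $v$. Order $[k]\setminus\{b\}$ so that $i$ comes last if $i\neq b$, and expand
\[\I-\prod_j(\I-Q_j)=\sum_j\Big(\prod_{j'\text{ before }j}(\I-Q_{j'})\Big)Q_j.\]
None of the factors $\I-Q_{j'}$ on the right acts on slot $i$. Hence
\begin{equation}\label{telescope}
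|(Y-R^b)[v]_i|\leq\sum_{j\neq b}|(Q_jY)[v]_i|.
\end{equation}

Each term on the right is at most $\tau^{-1}|LN|$, for matrices $L,N$ defined as follows.
\begin{itemize}
\item If $j\neq i$, let $L=M_j^T$ and let $N$ be $Y[v]_i$, written as a matrix with rows indexed by slot $j$. The term equals $|Q_jN|$, and $Q_j\preceq\tau^{-2}M_jM_j^T$.
\item If $j=i$, let $L=M_i$ and $N=M_i^Tv$. The term equals $|M_i^TQ_iv|$, and $Q_iM_iM_i^TQ_i\preceq\tau^{-2}(M_iM_i^T)^2$.
\end{itemize}
In both cases $L=\sum_a\gamma_aL_a$ and $N=\sum_a\gamma_aN_a$ for fixed matrices $L_a,N_a$, and $\sum_a|N_a|^2=\E|Y[v]_i|^2\leq1$. By Wick's formula, the Cauchy--Schwarz inequality and (\ref{rowcol}),
\begin{align*}
\E|LN|^2&=\Big|\sum_aL_aN_a\Big|^2+\sum_{a,a'}|L_aN_{a'}|^2+\sum_{a,a'}\langle L_aN_{a'},L_{a'}N_a\rangle\\
&\leq\Big\Vert\sum_aL_aL_a^T\Big\Vert_\op+2\,\Big\Vert\sum_aL_a^TL_a\Big\Vert_\op\leq3k^2.
\end{align*}
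So (\ref{telescope}) gives $\sigma(Y-R^b)\leq\sqrt3\,k^2/\tau$. Summing over $b$, the total error is at most $\sqrt3\,k^3/\tau=\sqrt3/7<1/4$.
\end{proof}

From now on, fix a norm on $\R^n$ with $\E\Vert Z\Vert_X^2\leq1$. Let $\pi$ be the associated projective tensor norm. Its unit ball is the convex hull of the tensors $\y_1\otimes\dots\otimes\y_k$ with all $\Vert\y_i\Vert_X\leq1$. It is invariant under permutations of the slots, and $\pi(S\otimes S')\leq\pi(S)\,\pi(S')$.

\begin{lem}\label{lem-proj}
Let $C_k=10^{k-1}(k!)^4$. For every centered Gaussian tensor $U$ in $(\R^n)^{\otimes k}$ with $\sigma(U)\leq1$, there is a random tensor $R$, which is a function of $U$, such that $\E\,\pi(R)^2\leq C_k^2$ and $\sigma(U-R)\leq1/4$.
\end{lem}

\begin{proof}
For $k=1$, take $R=U$ and use (\ref{compare}). Assume that the lemma holds for some $k\geq1$. We first show that for every tensor $S$ of order $k+1$ and every slot $b$,
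\begin{equation}\label{all-but-one}
\pi(S)\,\leq\,\tfrac43\,C_k\,\max_{i\neq b}\Vert S\Vert_{(i)}.
\end{equation}

Number the slots $0,\dots,k$, with $b=0$. Let $M$ be the supremum of $\pi(S)$ over all $S$ with $\Vert S\Vert_{(i)}\leq1$ for $i\in[k]$. It is finite because these tensors form a bounded set. For such an $S$, the Gaussian tensor $Y=S[Z]_0$ has order $k$ and $\sigma(Y)\leq1$. Let $R$ be given by the induction hypothesis applied to $Y$. Then
\[S=\E\,(Z\otimes Y)=\E\,(Z\otimes R)+S',\qquad S'=\E\,\big(Z\otimes(Y-R)\big).\]
The first term satisfies $\pi(\E\,(Z\otimes R))\leq\E\,[\Vert Z\Vert_X\,\pi(R)]\leq C_k$. For $i\in[k]$ and $|v|=1$, Bessel's inequality gives
\[|S'[v]_i|^2\leq\E\,|(Y-R)[v]_i|^2\leq1/16.\]
Hence $\pi(S')\leq M/4$. So $M\leq C_k+M/4$, which proves (\ref{all-but-one}).

Now let $U$ have order $k+1$, and take $R=\sum_bR^b$ from Lemma \ref{lem-trunc}. By (\ref{all-but-one}), $\pi(R)\leq(k+1)\cdot\frac43C_k\cdot7(k+1)^3\leq C_{k+1}$. This completes the induction.
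\end{proof}

\begin{proof}[Proof of Theorem \ref{th-tensor}]
The hypothesis on $T$ says that $|\langle T,S\rangle|\leq\pi(S)$ for all $S$. So it suffices to bound
\[M=\sup\big\{\pi\big(\E\,(U\otimes V)\big):\ \sigma(U)\leq1,\ \sigma(V)\leq1\big\}.\]
This supremum is finite, since $\E|U|^2\leq n\,\sigma(U)^2$ and likewise for $V$.

The quantities $\E\,(U\otimes V)$, $\sigma(U)$ and $\sigma(V)$ depend only on the uncentered second moments of $(U,V)$. We may therefore assume that $(U,V)$ is centered and jointly Gaussian. Let $R$ and $R'$ be given by Lemma \ref{lem-proj} for $U$ and $V$. Then $\sigma(R)\leq5/4$, and
\[\E\,(U\otimes V)=\E\,(R\otimes R')+\E\,\big((U-R)\otimes V\big)+\E\,\big(R\otimes(V-R')\big).\]
The three terms have projective norms at most $C_kC_l$, $M/4$ and $5M/16$ respectively. Hence $M\leq C_kC_l+\frac9{16}M$, and the theorem holds with $C_{k,l}=\frac{16}7\,C_kC_l$.
\end{proof}

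\begin{thebibliography}{99}

\bibitem{aw} R. Adamczak and P. Wolff, {\it Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order}, Probab. Theory Related Fields 162 (2015), 531--586; arXiv:1304.1826.

\bibitem{ball} K. Ball, {\it Volume ratios and a reverse isoperimetric inequality}, J. London Math. Soc. 44 (1991), 351--359.

\bibitem{blekherman} G. Blekherman, {\it Convex forms that are not sums of squares}, arXiv:0910.0656.

\bibitem{gmm} D. Galicer, M. Mansilla and S. Muro, {\it The sup-norm vs.\ the norm of the coefficients: equivalence constants for homogeneous polynomials}, Math. Nachr. 293 (2020), 263--283.

\bibitem{hm} U. Haagerup and M. Musat, {\it On the best constants in noncommutative Khintchine-type inequalities}, J. Funct. Anal. 250 (2007), 588--624.

\bibitem{kl} K. Kozhasov and J. B. Lasserre, {\it Nonnegative forms with sublevel sets of minimal volume}, arXiv:1909.10935.

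\bibitem{lasserre} J. B. Lasserre, {\it Unit balls of constant volume: which one has optimal representation?}, arXiv:1408.1324. See also {\it Convex optimization and parsimony of $L_p$-balls representation}, SIAM J. Optim. 26 (2016), 247--273.

\bibitem{le} T. M. L\^e and K.-H. Nguyen-Dang, {\it Computing intrinsic volumes of sublevel sets and applications}, arXiv:2510.24001.

\bibitem{lewis} D. R. Lewis, {\it Finite dimensional subspaces of $L_p$}, Studia Math. 63 (1978), 207--212.

\bibitem{lkh} T.-C. Lin, I. H. Kim and M.-H. Hsieh, {\it A new operator extension of strong subadditivity of quantum entropy}, arXiv:2211.13372.

\bibitem{km} E. Milman and Y. Yifrach, {\it Regular random sections of convex bodies and the random quotient-of-subspace theorem}, J. Funct. Anal. 281 (2021).

\bibitem{nprt} D. N\'u\~nez-Alarc\'on, D. M. Pellegrino, A. Raposo Jr.\ and E. V. Teixeira, {\it Bombieri--Weyl contractivity and rigidity for homogeneous polynomials}, arXiv:2608.13753.

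\bibitem{pv} G. Paouris and P. Valettas, {\it On Dvoretzky's theorem for subspaces of $L_p$}, J. Funct. Anal. 275 (2018), 2225--2252; arXiv:1510.07289.

\bibitem{pisier-gt} G. Pisier, {\it Grothendieck's theorem for noncommutative $C^*$-algebras, with an appendix on Grothendieck's constants}, J. Funct. Anal. 29 (1978), 397--415.

\bibitem{pisier-book} G. Pisier, {\it The Volume of Convex Bodies and Banach Space Geometry}, Cambridge University Press, 1989.

\bibitem{thunder} J. L. Thunder, {\it Volumes and Diophantine inequalities associated with decomposable forms}, J. Number Theory 101 (2003), 294--309.

\end{thebibliography}

\end{document}
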